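# Cooperative shielding and multifractality in energy stratified models with commensurate wave numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

**We ask whether the eigenstates of a disordered system with hopping of rank $N^\beta$ and amplitude $N^{-\gamma/2}$ depend on which plane waves carry the hopping. We work in the energy-stratified regime $0<\beta<\min(1,2-\gamma)$, where random wave numbers are predicted to give the fractal dimension $\beta$. For wave numbers forming a subgroup of $\mathbb Z_N$, with smooth rapidly decaying or Cauchy disorder, we prove that typical bulk states undergo a localization transition at the cooperative-shielding threshold $\beta_c=(2-\gamma)/3$. Above it they are multifractal: we find their dimensions $D_q$ for $q\ge1/2$, and $D_2=\beta-\beta_c$. Two further results concern arbitrary wave numbers. For rapidly decaying disorder, no set of wave numbers gives a smaller $D_{1/2}$ than a subgroup. For Cauchy disorder, a bounded mean participation entropy forces the set to be a bounded signed combination of cosets, so the entropy diverges for every choice when $N$ is prime.**

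## 1 Introduction

Strong long-range hopping does not always delocalize. In Richardson's model the hopping has rank one, a single level leaves the band, and the other states keep their weight on a few sites [2, 3]. This effect is known as cooperative shielding [4] or correlation-induced localization [5]. At the opposite extreme, the uncorrelated hopping of the Rosenzweig–Porter (RP) model produces a phase of fractal states [6].

Kutlin and Khaymovich [1] joined these limits by giving large random energies to $N^\beta$ plane waves with random wave numbers. The shielding argument suggests localization for $\beta<(2-\gamma)/3$. They found instead, by a resolvent calculation and numerically, the fractal dimension $\min(\beta,2-\gamma)$. They also argued that only the flatness of the lifted vectors matters, and that orthogonality to those vectors forces $D\ge\beta$.

Here we ask whether it matters *which* plane waves are lifted. We do not dispute the prediction for random wave numbers. We show, however, that flatness is not sufficient and that $D\ge\beta$ can fail. For commensurate wave numbers the shielding threshold turns out to be an exact transition point.

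Rigorous results for RP models [7], including the recent treatment of arbitrary deformations [8], use hopping with independent entries. Correlated hopping has been studied by physical methods, for instance in [9, 10]. It was argued in [11] that RP-type models with regular disorder and uncorrelated hopping have no multifractal phase. The commensurate model shows that correlations alone can produce one. We are not aware of earlier results relating the fractal dimensions to the arithmetic of the wave numbers.

## 2 Model

For a set $\Lambda\subset\mathbb Z_N$ of $R$ wave numbers, let

$$
H=H_0+V,\qquad H_0=\sum_{j\in\mathbb Z_N}\varepsilon_j|j\rangle\langle j|,\qquad V=\sum_{g\in\Lambda}v_g|g\rangle\langle g|,\qquad \langle j|g\rangle=\frac{e^{2\pi i gj/N}}{\sqrt N}.
$$

All $\varepsilon_j$ and $v_g$ are independent. As in [1], the $v_g$ are centred Gaussians of variance $\sigma^2=N^{2-\gamma}/R$. Throughout the paper

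$$
R=N^{\beta+o(1)},\qquad 0<\beta<\min(1,2-\gamma),
$$

so $R$, $N/R$ and $\sigma$ grow as powers of $N$. The number of levels $v_g$ that fall inside the disorder band is of order

$$
\ell=R/\sigma=N^{\frac32(\beta-\beta_c)+o(1)},\qquad \beta_c=(2-\gamma)/3 .
$$

Fix a compact energy interval $I$ of positive length. The density $\rho$ of $\varepsilon_j$ is either *rapidly decaying*, meaning a Schwartz function that is positive on $I$ (e.g. Gaussian), or the *Cauchy* density $1/(\pi(1+\varepsilon^2))$.

The spectrum is almost surely simple. By interlacing, a positive fraction of the normalized eigenstates $\psi_n$ have $E_n\in I$. A property is *typical* if the expected number of such states violating it is $o(N)$. We study

$$
\mathrm{IPR}_q=\sum_j|\psi(j)|^{2q},\qquad \mathcal S=\frac1N\,\mathbb E\sum_{E_n\in I}\sum_j|\psi_n(j)|^2\ln\frac1{|\psi_n(j)|^2}.
$$

If typically $\mathrm{IPR}_q=N^{-\tau(q)+o(1)}$, we put $D_q=\tau(q)/(q-1)$ for $q\ne1$. The dimension defined in [1] is $D_2$.

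**Theorem 1.** *Let $R$ divide $N$, let $\Lambda$ be the subgroup of order $R$ or one of its cosets, and let $\rho$ be rapidly decaying or Cauchy. For each fixed $q\ge1/2$, typical states have $\mathrm{IPR}_q=N^{-\tau(q)+o(1)}$ with*

$$
\tau(q)=\tfrac32\max(\beta-\beta_c,0)\,\min\left(q-1,\tfrac q3\right). \tag{1}
$$

*In particular $D_2=\max(\beta-\beta_c,0)$. If $\beta<\beta_c$, then also $\mathcal S=O(1)$.*

Thus, at fixed rank, *strengthening* the hopping to $\gamma<2-3\beta$ localizes the states.

**Theorem 2.** *Let $\rho$ be rapidly decaying and $\Lambda$ arbitrary. Typical states satisfy $\|\psi\|_1^2\ge N^{-o(1)}\ell$. Hence subgroups minimize $D_{1/2}$.*

For a function of the wave number, define the Wiener norm $\|u\|_{\mathbb A}=\sum_j\big|\frac1N\sum_g u(g)e^{2\pi igj/N}\big|$.

**Theorem 3.** *Let $\rho$ be Cauchy and $\Lambda$ arbitrary. For large $N$, with $c,C>0$ depending only on $I$,*

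$$
\mathcal S\ge c\ln\big(\ell+\|1_\Lambda\|_{\mathbb A}\big)-C. \tag{2}
$$

*Consequently, $\mathcal S=O(1)$ requires that $\ell=O(1)$ and that $1_\Lambda$ be a signed sum of boundedly many indicators of cosets. Along prime $N$, we have $\mathcal S\to\infty$ for every choice of $\Lambda$.*

The following qualitative picture explains (1). The proofs do not rely on it.

1. A subgroup of plane waves spans the functions that are constant on residue classes modulo $R$. For a state supported in one class, the $R$ orthogonality conditions reduce to one. This is why the counting argument for $D\ge\beta$ fails.
2. At $\sigma=\infty$ the classes are independent Richardson models. At finite $\sigma$ they are coupled by the *inverse* hopping, which hybridizes about $\ell$ of them.
3. Two unusually close on-site energies in one class form a weakly coupled state. When it is resonant, the wave function has a peak there. About $\ell/t^3$ peaks are $t$ times higher than the usual amplitude, which produces the kink at $q=3/2$.

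Below, *w.h.p.* means with probability tending to one, and *w.o.p.* means with failure probability below every power of $N$. We put $\lambda=N^\delta$, where $\delta>0$ is fixed and arbitrarily small. We write $X\lesssim Y$ if $X\le N^\delta Y$ w.h.p. for every $\delta>0$, and use $\asymp$ for comparability up to constants.

## 3 The eigenstate at a prescribed energy

Define $\chi(z)$ by $\chi_0=1$ and $((H-z)\chi)_j=0$ for $j\neq0$. The self-energy is

$$
\Sigma(z)=(V\chi)_0=V_{00}-V_{0\cdot}(H^{(0)}-z)^{-1}V_{\cdot0},
$$

where $H^{(0)}$ omits site $0$. Neither object depends on $\varepsilon_0$. The vector $\chi(E)$ is an eigenvector exactly when $\varepsilon_0=E-\Sigma(E)$, and $d\varepsilon_0/dE=\|\chi\|_2^2$. Changing variables gives the spectral averaging formula [12]: for $F\ge0$,

$$
\mathbb E\sum_{E_n\in I}|\psi_n(0)|^2F\Big(E_n,\frac{\psi_n}{\psi_n(0)}\Big)=\mathbb E\int_I\rho(E-\Sigma(E))\,F(E,\chi(E))\,dE. \tag{3}
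$$

The function $F$ may also depend on the random parameters, with $\varepsilon_0=E-\Sigma(E)$ on the right.

The ensemble is translation invariant and $\rho$ is bounded. Hence a translation-invariant property of states is typical whenever $\chi(E)/\|\chi(E)\|_2$ has it w.h.p. for almost every $E\in I$.

## 4 Previously known tools

**Fractional moments** [13]. Let $0<p<1$. A real variable $X$ with bounded density satisfies $\sup_w\mathbb E|X-w|^{-p}\le C_p$. If $f$ is rational and $\operatorname{Im}f$ has constant sign in the upper half-plane, Kolmogorov's inequality gives

$$
\int_I|f(E)|^p\,dE\le C_p|f(i)|^p. \tag{4}
$$

**Matrix concentration** [14]. Consider a martingale of possibly rectangular matrices of size at most $N$, starting at zero. Suppose the increments have norm at most $B$, and the conditional mean squares of their norms sum to at most $\mathcal V$. Freedman's inequality bounds the probability that its norm exceeds $t$ by $2N\exp[-t^2/(2\mathcal V+2Bt/3)]$. In particular, its norm is at most $(\sqrt{\mathcal V}+B)\ln^2N$ w.o.p.

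For a sum $Y$ of independent positive matrices of norm at most $B$, the matrix Chernoff bound gives $\mathbb P(\|Y\|\ge t)\le N2^{-t/B}$ for $t\ge6\|\mathbb EY\|$.

**The quantitative idempotent theorem** [15]. An integer-valued function on a finite abelian group with Wiener norm at most $M$ is a signed sum of at most $\exp\exp(CM^4)$ indicators of cosets.

## 5 The channel-closing method

### 5.1 The main idea

This section proves Theorem 1. A gauge transformation reduces a coset to the subgroup $\Lambda=L\mathbb Z_N$, where $L=N/R$. Split the sites into classes $x\in\mathbb Z_R$ by their residue modulo $R$.

For $j\in x$ and $k\in y$ we have $V_{jk}=W_{xy}/L$, where $W$ is the $R\times R$ circulant with eigenvalues $v_g$. Put

$$
K=W^{-1},\qquad X_j=\frac1{L(\varepsilon_j-E)},\qquad m_x=\sum_{j\in x}X_j .
$$

With $\phi_x=-L(V\psi)_j$ for $j\in x$, the eigenvalue equation becomes

$$
\psi_j=\phi_xX_j\quad(j\in x),\qquad (K+m)\phi=0,\qquad m=\operatorname{diag}(m_x). \tag{5}
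$$

This is an Anderson problem on $R$ sites with independent potentials and inverted hopping, in the spirit of the matrix-inversion trick of [5].

The potentials are asymptotically Cauchy, as is well known [16]. We need the following smooth version, proved in Appendix A.

**Lemma 4.** *Identify $\mathbb R\cup\{\infty\}$ with the unit circle by $X\mapsto(X-i)/(X+i)$. As $L\to\infty$, the density of $m_x$ converges in $C^\infty$ on the circle, uniformly in $E\in I$, to that of the Cauchy law with a pole $\mu$, where $\operatorname{Im}\mu=\pi\rho(E)$. The same holds with one or two terms omitted from $m_x$. In particular, all these densities are $\asymp(1+m^2)^{-1}$ on the line.*

We first bound $\|\psi\|_1$ from above. We then eliminate the classes one at a time to show that no class dominates. Finally we restore the structure inside each class.

### 5.2 An upper bound on the spreading

Fix $p\in(0,1)$ and put $F_j=\mathbb E\sum_{E_n\in I}|\psi_n(0)|^{2-p}|\psi_n(j)|^p$. We claim that, for $j\ne0$ in class $x$,

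$$
F_j\le C_pL^{-p}\quad(x=0),\qquad F_j\le C_p\Big(\frac{\ell\ln N}{N}\Big)^p\quad(x\ne0). \tag{6}
$$

Let $m'$ be $m$ with the sites $0$ and $j$ omitted, and let $G=(K+m')^{-1}$. For $\chi$, equation (5) reads $(K+m')\phi=-e_0-\chi_je_x$. Therefore

$$
\chi_j=-\frac{G_{x0}}{L(\varepsilon_j-E)+G_{xx}},\qquad \mathbb E_{\varepsilon_j}|\chi_j|^p\le C_pL^{-p}|G_{x0}|^p .
$$

For $x=0$, the quantity $1/G_{00}$ is $m_0'$ plus an independent variable. Lemma 4 and (3) give the first bound.

For $x\neq0$, let $w(E)$ be the $2\times2$ Schur complement for which the $\{0,x\}$ block of $G$ is $(w+\operatorname{diag}(m_0',m_x'))^{-1}$. It does not depend on the disorder in these two classes, and

$$
G_{x0}=-\frac{w_{x0}}{m_x'+w_{xx}}\cdot\frac1{m_0'+w_{00}-|w_{x0}|^2/(m_x'+w_{xx})}.
$$

Averaging $|G_{x0}|^p$ over $m_0'$ and then over $m_x'$ gives at most $C_p|w_{x0}|^p$. Since $\operatorname{Im}w(z)\ge0$ in the upper half-plane, polarization and (4) give $\int_I|w_{x0}|^p\,dE\le C_p\|w(i)\|^p$.

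To estimate $w(i)$, put

$$
\theta_g=(1+v_g^2)^{-1/2},\qquad \bar\theta=\frac1R\sum_{g\in\Lambda}\theta_g,\qquad \mathbb E\theta_g\asymp\frac{\ln\sigma}\sigma,\qquad \mathbb E\theta_g^2\asymp\frac1\sigma .
$$

W.o.p., $\bar\theta$ is below any fixed positive constant and $\operatorname{Im}m_y(i)\ge c$ for all $y\ne0,x$. This event does not involve the classes $0$ and $x$. Its complement contributes negligibly to $F_j$, since the sum defining $F_j$ is at most $1$.

Let $\tilde m$ be $m(i)$ with the entries at $0$ and $x$ replaced by $i$. Set

$$
T=(W+\tilde m^{-1})^{-1},\qquad T_0=(W-i)^{-1},\qquad Y=\tilde m^{-1}+i .
$$

On our event $\|T\|,\|Y\|\le C$. The entries of $T_0$, and the squared norms of its rows and columns, are at most $\bar\theta$. Hence all entries of $T=T_0+T_0(YTY-Y)T_0$ are $O(\bar\theta)$.

The identity $(K+\tilde m)^{-1}=\tilde m^{-1}-\tilde m^{-1}T\tilde m^{-1}$ now gives $(w(i)+i)^{-1}=-i+O(\bar\theta)$, so $w(i)=O(\bar\theta)$. As $L\sigma=N/\ell$, this proves (6).

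Next use $ab\le N^{1-p}a^{2-p}b^p+b^2/N$ for $a,b\ge0$, sum (6) over $j$, and take $p$ close to $1$. By translation invariance,

$$
\frac1N\,\mathbb E\sum_{E_n\in I}\|\psi_n\|_1^2\le N^{o(1)}(1+\ell). \tag{7}
$$

For $\beta\le\beta_c$, typical states therefore have $\|\psi\|_1=N^{o(1)}$. Since $\|\psi\|_\infty\ge1/\|\psi\|_1$, we obtain (1) in this range.

For the entropy, write

$$
\mathcal S=\mathbb E\sum_{E_n\in I}|\psi_n(0)|^2\ln\Big(1+\sum_{j\ne0}\Big|\frac{\psi_n(j)}{\psi_n(0)}\Big|^2\Big)
$$

and separate class $0$ from the others using $\ln(1+a+b)\le\ln(1+a)+\ln(1+b)$. Since $\ln(1+\sum a_j^2)\le\frac2p\sum|a_j|^p$, the other classes contribute at most $C_pN^{1-p}(\ell\ln N)^p$. This tends to zero if $\beta<\beta_c$ and $p$ is close to $1$.

In class $0$ we have $\chi_j=\phi_0X_j$, and $\mathbb E|\phi_0|^p\le C_p$ by the argument used for $G_{00}$. Also $\mathbb P(|X_j|>t)\le C/(Lt)$, so the sum over $j\ne0$ in this class obeys

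$$
\mathbb P\Big(\sum X_j^2>t\Big)\le L\,\mathbb E\min(X_j^2/t,1)\le Ct^{-1/2}.
$$

Thus $\mathbb E\ln(1+|\phi_0|^2\sum X_j^2)\le C$, and (3) gives $\mathcal S=O(1)$.

### 5.3 Self-averaging of the scattering matrix

From now on $\beta>\beta_c$ and $E\in I$ is fixed. For $\operatorname{Im}\zeta>0$, equation (5) takes the form

$$
b=U\operatorname{diag}(d)\,b,\qquad b_x=(m_x-\bar\zeta)\phi_x,\qquad d_x=\frac{m_x-\zeta}{m_x-\bar\zeta},\qquad U=\frac{K+\bar\zeta}{K+\zeta}. \tag{8}
$$

Each class is a channel of the unitary matrix $U$, closed by a phase $d_x$. Let $r$ be the common diagonal entry of $U$, let $s=1-|r|^2$, and put

$$
\Phi(w)=\mathbb E\frac{d_x}{1-wd_x},
$$

where the average is over the on-site disorder at fixed $\zeta$. We write $J$ for a square matrix of ones.

**Proposition 5.** *Let $U$ be an $R\times R$ unitary matrix with constant diagonal $r$, and suppose $\lambda^8/R\le s\le\lambda^{-2}$. Suppose $P_{xy}=|U_{xy}-r\delta_{xy}|^2/s$ satisfies*

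$$
P_{xy}\le(\ln^2N)/R,\qquad \|P-J/R\|\le\lambda^{-2}.
$$

*Let $d_x$, $x\ne0$, be i.i.d. phases with $\Phi(r)=0$ and $|\Phi'|\le1$ in the unit disc. Then w.o.p., for every phase $d_0$, every solution of $b=U\operatorname{diag}(d)b$ obeys*

$$
|1-rd_x|\,|b_x|\le C\lambda^4\|b\|_1/R\qquad\text{for all }x. \tag{9}
$$

The proof uses rank-one steps, as in [1], arranged as an approximate martingale, as in [7]. The relevance of the spectral gap of $(|U_{xy}|^2)$ to random-phase ensembles was proposed by Tanner [17].

*Proof.* Fix a channel $x_*$. Eliminate the channels other than $0$ and $x_*$ in a uniformly random order, until $n_*=\lceil\lambda^7/s\rceil$ channels remain.

When $n$ channels remain, the surviving coordinates satisfy $b=S\operatorname{diag}(d)b$ for an $n\times n$ matrix $S$. Put $A=S-r$. Eliminating channel $l$ changes it by

$$
A_{xy}\mapsto A_{xy}+\xi A_{xl}A_{ly},\qquad \xi=\frac{d_l}{1-d_lS_{ll}}. \tag{10}
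$$

The matrix $S$ stays unitary because $|d_l|=1$. It depends only on the phases already eliminated.

Put $P_{xy}=|A_{xy}|^2/s$ and $Q=P-J/n$. Stop the process as soon as one of the following bounds fails:

$$
\|Q\|\le\lambda^{-1},\qquad \|P_{x\cdot}\|_2^2,\ \|P_{\cdot x}\|_2^2\le\frac{\sqrt\lambda}n,\qquad P_{xy}\le\frac\lambda n. \tag{11}
$$

*Estimates before stopping.* We have $|A_{xy}|\le\alpha:=\sqrt{\lambda s/n}\le s\lambda^{-3}$. Unitarity gives $\sum_y|A_{xy}|^2=s-2\operatorname{Re}(\bar rA_{xx})$, and likewise for columns. The row and column sums of $P$ are therefore $1+O(\lambda^{-3})$, and

$$
\|P^2-J/n\|\le C\lambda^{-2},\qquad \|(P^2)_{x\cdot}\|_2\le\frac C{\sqrt n},\qquad \sum_{l,y}P_{xl}P_{ly}P_{xy}\le\frac Cn. \tag{12}
$$

All three follow by inserting $P=J/n+Q$ and using (11).

Given the past and $l$, we have $\mathbb E\xi=\Phi(S_{ll})$ and $1-|S_{ll}|^2=s(1+O(\lambda^{-3}))$. With the identity $(1-|S_{ll}|^2)|\xi|^2=1+2\operatorname{Re}(S_{ll}\xi)$, this yields

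$$
|\xi|\le C/s,\qquad |\mathbb E\xi|\le\alpha,\qquad s\,\mathbb E|\xi|^2=1+O(\lambda^{-3}). \tag{13}
$$

The increment of $P$ is $\Delta'+\Delta''$, where

$$
\Delta'_{xy}=\frac2s\operatorname{Re}\big(\xi A_{xl}\overline{A_{xy}}A_{ly}\big),\qquad \Delta''_{xy}=s|\xi|^2P_{xl}P_{ly}.
$$

We define all increments on the $n$ current indices, before deleting $l$, and extend them by zero. Averaging over both $l$ and $d_l$, we claim the following bounds up to constants.

| Increment of | Norm of the mean | Mean squared norm | Largest norm |
|---|---|---|---|
| $Q$ | $\lambda^{-2}/n$ | $\lambda^{-5}/n$ | $\lambda^{-6}$ |
| a row or column of $P$ | $n^{-3/2}$ | $n^{-2}$ | $n^{-1/2}$ |
| $A_{xy}/\sqrt s$ | $n^{-3/2}$ | $\lambda^{1/2}n^{-2}$ | $n^{-1/2}$ |

In checking them we use (13), $ns\ge\lambda^7$ and $s\le\lambda^{-2}$.

*First line.* The matrix $\Delta'$ is the entrywise real part of $\bar A$ multiplied on both sides by diagonal matrices. Since $\|A\|\le2$, we have $\|\Delta'\|\le4|\xi|\lambda/n$ and $\|\mathbb E\Delta'\|\le4\alpha\lambda/n$. By (11), also $\|\Delta''\|\le C|\xi|\lambda/n$. In operator norm,

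$$
\mathbb E\Delta''=P^2/n+O(\lambda^{-3}/n)=J/n^2+O(\lambda^{-2}/n).
$$

The increment of $Q$ is $\Delta'+\Delta''-J/(n(n-1))$, so the leading term cancels and the first line follows.

*Second line.* We have

$$
\|\Delta'_{x\cdot}\|_2^2\le4s|\xi|^2P_{xl}\sum_yP_{ly}P_{xy},\qquad \|\Delta''_{x\cdot}\|_2\le C|\xi|\lambda^{5/4}n^{-3/2}.
$$

The factor $P_{xl}\sum_yP_{ly}P_{xy}$ is at most $\lambda^{3/2}/n^2$. By (12), its average over $l$ is at most $C/n^2$. This gives the last two entries. Replacing $\xi$ by $\mathbb E\xi$ bounds the mean of $\Delta'_{x\cdot}$. The mean of $\Delta''_{x\cdot}$ is entrywise at most $2(P^2)_{x\cdot}/n$, and (12) applies. Columns are treated in the same way.

*Third line.* This follows from (10), using $\sum_l|A_{xl}A_{ly}|\le Cs$ and $\sum_lP_{xl}P_{ly}\le\sqrt\lambda/n$.

*Closing the bounds.* Apply Freedman's inequality to the centred, stopped increments from size $R$ down to size $n$. Add their means and the initial values, and take a union bound over $n$ and the indices. Restriction to the surviving channels does not increase norms. Hence w.o.p., at every size up to and including the stopping size,

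$$
\|Q\|\le\frac{C\ln^3N}{\lambda^2},\qquad \|P_{x\cdot}\|_2^2,\ \|P_{\cdot x}\|_2^2\le\frac{C\ln^4N}n,\qquad P_{xy}\le\frac{C\sqrt\lambda\ln^4N}n .
$$

These are stronger than (11), so w.o.p. (11) holds down to size $n_*$.

*Returning to $b$.* W.o.p. in the phases, at least $3/4$ of the elimination orders succeed. For any given $b$, Markov's inequality shows that for at least half of the orders the survivors other than $0,x_*$ satisfy $\sum|b_y|\le2n_*\|b\|_1/R$. Choose an order with both properties. Row $x_*$ of the final equation gives

$$
|1-rd_{x_*}|\,|b_{x_*}|\le2\alpha\|b\|_\infty+2\alpha n_*\|b\|_1/R,
$$

where $\alpha\le s\lambda^{-3}$ and $\alpha n_*\le2\lambda^4$. A union bound makes this valid for all $x_*$. Since $|1-rd_x|\ge s/2$, taking the largest coordinate gives $s\|b\|_\infty\le C\lambda^4\|b\|_1/R$. Substituting this back proves (9). ∎

We now verify the hypotheses for our model.

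**The choice of $\zeta$.** The equation $\Phi(r)=0$ is a coherent-potential condition. Fix a closed disc $\mathcal D$ around $\mu$, so small that $d_*=(\mu-\zeta)/(\mu-\bar\zeta)$ has modulus at most $1/4$ for $\zeta\in\mathcal D$. By Lemma 4,

$$
\Phi(w)=\sum_{k\ge1}w^{k-1}\,\mathbb E d_x^k\ \longrightarrow\ \frac{d_*}{1-wd_*}
$$

together with its derivative, uniformly in $|w|\le1$ and $\zeta\in\mathcal D$. Thus $|\Phi'|\le1$ for large $N$.

For any values of the $v_g$, the function $r(\zeta)$ is continuous and $|r|\le1$. On $\partial\mathcal D$, the function $d_*/(1-rd_*)$ is bounded away from zero and winds once around it. Hence $\Phi(r)=0$ for some $\zeta\in\mathcal D$ depending only on $E$, $N$ and the $v_g$. We condition on the $v_g$ and use this $\zeta$.

**The initial bounds.** The eigenvalues of $U$ are

$$
\bar\zeta/\zeta+(1-\bar\zeta/\zeta)\,t_g,\qquad t_g=(1+v_g\zeta)^{-1},\qquad |t_g|\asymp\theta_g .
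$$

Since $\ell$ grows as a power of $N$, Bernstein's inequality gives w.h.p.

$$
\sum_g\theta_g\le C\ell\ln N,\qquad \sum_g\theta_g^2\asymp\ell,
$$

$$
\sum_g\theta_g\theta_{g+h}\le C(1+\ell/\sigma)\ln^2N,\qquad \Big|\sum_gt_ge^{2\pi igx/N}\Big|\le C\sqrt{\ell\ln N},
$$

for all $h\in\Lambda\setminus\{0\}$, $x\not\equiv0\pmod R$ and $\zeta\in\mathcal D$. For the third bound, split the sum into three sums of independent terms. The fourth sum has mean zero, and a polynomial net handles $\zeta$ because $t_g$ is uniformly Lipschitz in it.

The numbers $r$ and $s$ are the empirical mean and variance of the eigenvalues of $U$. Therefore

$$
r=\bar\zeta/\zeta+o(1),\qquad s\asymp1/\sigma,\qquad P_{xy}\le C(\ln N)/R. \tag{14}
$$

The circulant $P$ has eigenvalue $1$ on constants. Its other eigenvalues are $|1-\bar\zeta/\zeta|^2/s$ times

$$
\frac1R\sum_gt_g\overline{t_{g+h}}-\Big|\frac1R\sum_gt_g\Big|^2,\qquad h\ne0 .
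$$

So $\|P-J/R\|\le C(\ell^{-1}+\sigma^{-1})\ln^2N$, and Proposition 5 applies for all sufficiently small $\delta$.

### 5.4 The fractal dimensions

Take $\chi=\chi(E)$ with $\varepsilon_0=E-\Sigma(E)$, and rescale it so that $\|b\|_1=1$. By (9) and (14),

$$
\max_x|1-rd_x|\,|b_x|\lesssim1/R,\qquad \|b\|_\infty\lesssim1/\ell. \tag{15}
$$

By (7), there is a sequence $\kappa_N=N^{o(1)}$ such that typical states satisfy $\|\psi\|_1^2\le\kappa_N\ell$. By (3), it suffices to prove (1) w.h.p. on the event

$$
\|\chi\|_1^2\le\kappa_N\,\ell\,\|\chi\|_2^2. \tag{16}
$$

Let $h_x=\max_{j\in x}|X_j|/(1+|m_x|)$. Chernoff's bound shows that w.o.p. every class has $\sum|X_j|\ge c$ and $\sum\min(|X_j|,1)\le\ln^2N$. We also have $\sum|X_j|\ge|m_x|$ and $|b_x|\asymp(1+|m_x|)|\phi_x|$. It follows that

$$
\max_{j\in x}|\chi_j|\asymp h_x|b_x|,\qquad c|b_x|\le\sum_{j\in x}|\chi_j|\le C(1+h_x)|b_x|\ln^2N. \tag{17}
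$$

In class $0$, writing $X_0$ as $m_0$ minus the other terms gives $h_0\le1+\sum_{j\ne0}|X_j|\lesssim1$.

Now condition on the $v_g$, on the disorder in class $0$ other than $\varepsilon_0$, and on all $m_x$ with $x\ne0$. This determines $b$, while the $h_x$ with $x\ne0$ remain independent. We claim that, for $t$ above a fixed constant,

$$
\mathbb P(h_x>t\mid m_x)\le Ct^{-3},\qquad \mathbb P(h_x>t\mid m_x)\ge ct^{-3}\ \text{ if }|m_x|\le1. \tag{18}
$$

Indeed, $X_j$ has density $\rho(E+1/(LX))/(LX^2)\asymp1/(LX^2)$ for $|X|\ge1$. Let $u\ge2(1+|m_x|)$. By Lemma 4, the conditional mean number of terms $X_j>u$ is comparable to

$$
(1+m_x^2)\int_u^\infty\frac{dX}{X^2\,(1+(m_x-X)^2)}\asymp\frac{1+m_x^2}{u^3}.
$$

The same holds for terms below $-u$, which gives the upper bound. For $|m_x|\le1$, the conditional mean number of pairs of terms above $u$ is at most

$$
C\int_u^\infty\!\!\int_u^\infty\frac{dX\,dX'}{X^2X'^2(X+X')^2}\le Cu^{-4}.
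$$

Bonferroni's inequality gives the lower bound.

*Upper bounds on the norms.* For $1\le p<3$, the $h_x$ have bounded conditional $p$-th moments. Markov's inequality, (15) and (17) give

$$
\|\chi\|_p^p\lesssim\|b\|_p^p\lesssim\ell^{1-p}. \tag{19}
$$

Taking $p$ close to $3$ and using the monotonicity of norms, we get $\|\chi\|_p\lesssim\ell^{-2/3}$ for all $p\ge3$.

*Lower bounds on the norms.* By (17), $\|\chi\|_1\ge c$. So (16) gives $\|\chi\|_2^2\gtrsim1/\ell$, and (19) then gives $\|b\|_2^2\gtrsim1/\ell$.

The set $Z=\{x:|b_x|\ge\|b\|_2^2/2\}$ is fixed by the conditioning. It carries at least half of $\|b\|_2^2$, so $|Z|\gtrsim\ell$ by (15). On $Z$, (15) also gives $|1-rd_x|\lesssim1/\sigma$. By (14), $d_x=\zeta/\bar\zeta+o(1)$ there, which means $m_x=o(1)$.

The lower bound in (18) therefore applies throughout $Z\setminus\{0\}$. W.h.p. a positive fraction of these classes have $h_x\ge1$, and at least one has $h_x\ge|Z|^{1/3}/\ln N$. By (17),

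$$
\|\chi\|_p^p\gtrsim\ell^{-p}\max(\ell,\ell^{p/3}).
$$

This matches the upper bounds for every $p\ge1$. Dividing by $\|\chi\|_2^p$ and setting $p=2q$ gives

$$
\mathrm{IPR}_q=N^{o(1)}\,\ell^{-\min(q-1,\,q/3)},
$$

which completes the proof of Theorem 1. ∎

## 6 Arbitrary wave numbers

### 6.1 Subgroups are extremal

We prove Theorem 2. Let $\Pi_B$ project on the plane waves in a set $B$. Appendix B proves the following sampling estimate, by the method of Bourgain and of Haviv and Regev [18].

**Lemma 6.** *Let $B$ contain each element of $\Lambda$ independently with probability $\nu$. W.h.p., for all $f\in\mathbb C^N$,*

$$
c\nu\|\Pi_\Lambda f\|_2^2-\frac{C\ln^3N}N\|f\|_1^2\le\|\Pi_Bf\|_2^2\le C\nu\|\Pi_\Lambda f\|_2^2+\frac{C\ln^3N}N\|f\|_1^2 .
$$

Apply it to $B_1=\{g\in\Lambda:|v_g|\le1\}$ and $B_2=\{g\in\Lambda:|v_g|\le\sqrt\sigma\}$, for which $\nu\asymp\sigma^{-1}$ and $\nu\asymp\sigma^{-1/2}$. For a vector $\psi$, put $\mathcal E=N^{-1}(\|\psi\|_1^2+\|V\psi\|_1^2)\ln^3N$.

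Since $\|\Pi_\Lambda\psi\|_2^2\le\|\Pi_{B_2}\psi\|_2^2+\|V\psi\|_2^2/\sigma$, the lemma for $B_2$ gives $\|\Pi_\Lambda\psi\|_2^2\le2\|V\psi\|_2^2/\sigma+C\mathcal E$. The lemma for $B_1$ then gives

$$
\frac c\sigma\|V\psi\|_2^2-C\mathcal E\le\|\Pi_{B_1}V\psi\|_2^2\le\|\Pi_{B_1}\psi\|_2^2\le\frac C{\sigma^2}\|V\psi\|_2^2+C\mathcal E .
$$

Hence $\|V\psi\|_2^2\le C\sigma\mathcal E$. For an eigenstate, $V\psi=(E-H_0)\psi$, and rapid decay gives $\max_j|\varepsilon_j|\lesssim1$. So, simultaneously for all eigenstates in $I$,

$$
\|\psi\|_1^2\gtrsim\frac N\sigma\|V\psi\|_2^2. \tag{20}
$$

It remains to show that typically $\|V\psi\|_2^2\ge N^{-o(1)}\Gamma$, where $\Gamma=R/N$.

First take $\chi=\chi(i)$ and $u=\|\chi-e_0\|_2$, so that $\operatorname{Im}\Sigma(i)=-u^2$. W.h.p. $|B_1|\le R/2$, and then

$$
\sqrt{\Gamma/2}\le\|\Pi_{\Lambda\setminus B_1}e_0\|_2\le\|V\chi\|_2+u\lesssim|\Sigma(i)|+|\Sigma(i)|^{1/2}.
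$$

Thus $|\Sigma(i)|\gtrsim\Gamma$. Put $\eta=\Gamma/\lambda$. By (4) applied to $1/\Sigma$, the expected measure of $\{E\in I:|\Sigma(E)|\le\eta\}$ tends to zero. By (3), a typical state therefore has at least half of its weight on sites with $|\varepsilon_j-E|>\eta$.

On those sites $\psi_j=(V\psi)_j/(E-\varepsilon_j)$, so

$$
\tfrac12\le2\|Y(E)\|\,\|V\psi\|_2^2,\qquad Y(E)=\Pi_\Lambda\big((H_0-E)^2+\eta^2\big)^{-1}\Pi_\Lambda .
$$

For fixed $E$, the matrix $Y(E)$ is a sum of independent positive matrices of norm at most $\Gamma/\eta^2$, and $\|\mathbb EY\|\le C/\eta$. Moving $E$ by at most $\eta$ changes $Y$ by a bounded factor in the sense of quadratic forms. The matrix Chernoff bound on an $\eta$-grid gives $\sup_I\|Y\|\le\lambda^3/\Gamma$ w.h.p.

Typically, then, $\|V\psi\|_2^2\ge\Gamma/(4\lambda^3)$. Since $N\Gamma/\sigma=\ell$, (20) proves Theorem 2. ∎

### 6.2 Shielding requires cosets

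We prove Theorem 3 by a rigorous form of Levitov's counting of pair resonances [19].

Fix the $v_g$ and $E$. For an eigenvector put $a=(H_0-i)\psi$. Then

$$
a_k=d_k(Ua)_k,\qquad d_k=\frac{\varepsilon_k-i}{\varepsilon_k+i},\qquad U=\frac{V-E-i}{V-E+i}. \tag{21}
$$

For Cauchy disorder the $d_k$ are uniform phases. Let $\omega_j$ be the squared norm of the vector that solves (21) for $k\ne j$ and has $a_j=1$. The mean $\mathfrak h(E)=\mathbb E\ln\omega_j$ over the on-site disorder does not depend on $j$. We first show that

$$
\sum_j|U_{j0}|\le21\,e^{\mathfrak h(E)}. \tag{22}
$$

**Two sites.** Fix $j\neq0$ with $U_{j0}\ne0$. Almost surely, the solutions of (21) for $k\ne0,j$ have the form $a=a_0f+a_jf'$. The map $(a_0,a_j)\mapsto((Ua)_0,(Ua)_j)$ is a unitary $2\times2$ matrix $S$. Put $t=S_{j0}$ and $\varrho=S_{jj}$, so that $|t|^2+|\varrho|^2=1$.

As a function of the remaining $d_k$, the entry $t$ is bounded and analytic in the polydisc, and equals $U_{j0}$ at the origin. Hence $\mathbb E\ln|t|\ge\ln|U_{j0}|$.

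Imposing the equation at $j$ with $a_0=1$ gives $a_j=t/(\bar d_j-\varrho)$ and $\omega_0=\|f+a_jf'\|_2^2$. Define

$$
M_0=\|f\|_2^2+|t|^2\|f'\|_2^2,\qquad M_j=\|f'\|_2^2+|t|^2\|f\|_2^2 .
$$

We have $\mathbb E_{d_j}\ln|\bar d_j-\varrho|=0$. By subharmonicity,

$$
\mathbb E_{d_j}\ln\omega_0=\mathbb E_{d_j}\ln\|\bar d_jf+tf'-\varrho f\|_2^2\ge\ln\max\big(\|f\|_2^2,\|tf'-\varrho f\|_2^2\big)\ge\ln\frac{M_0}5 .
$$

Thus $\mathbb E\ln M_0\le\mathfrak h+\ln5$. Exchanging the two sites gives the same bound for $M_j$.

Next we use $\frac1{2\pi}\int_0^{2\pi}(A-B\cos\vartheta)^{-1}d\vartheta=(A^2-B^2)^{-1/2}$ and $1-|\varrho|\le|t|^2$:

$$
\mathbb E_{d_j}\frac{|a_j|^2}{\omega_0}\ge\frac12\,\mathbb E_{d_j}\frac{|t|^2}{\|f\|_2^2|\bar d_j-\varrho|^2+|t|^2\|f'\|_2^2}\ge\frac{|t|}{4\sqrt{M_0M_j}} .
$$

Jensen's inequality now gives $\mathbb E(|a_j|^2/\omega_0)\ge|U_{j0}|e^{-\mathfrak h}/20$. The left sides sum to at most $1$, and $|U_{00}|\le1\le e^{\mathfrak h}$. This proves (22).

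**Passage to the entropy.** For a nonnegative vector $p$, let $\mathcal H(p)=\sum_jp_j\ln(\|p\|_1/p_j)$. This function is homogeneous, increasing in each coordinate, and at most $\|p\|_1\ln N$. It also satisfies $\mathcal H(p+p')\le\mathcal H(p)+\mathcal H(p')+\|p+p'\|_1\ln2$.

Apply (3) with $F=(1+\varepsilon_0^2)\ln\omega_0$. The prefactor cancels the Cauchy density, so

$$
\frac1\pi\int_I\mathfrak h(E)\,dE=\frac1N\,\mathbb E\sum_{E_n\in I}\mathcal H\big(|(H_0-i)\psi_n|^2\big).
$$

Pointwise, $|(H_0-i)\psi_n|^2\le C|\psi_n|^2+2|V\psi_n|^2$. Lloyd's formula [20], $\mathbb E(H-z)^{-1}=(V-z-i)^{-1}$ for $\operatorname{Im}z>0$, gives

$$
\mathbb E\sum_{E_n\in I}\|V\psi_n\|_2^2=\sum_{g\in\Lambda}\int_I\frac{v_g^2\,dE}{\pi(1+(E-v_g)^2)}\le CR .
$$

Since $(R/N)\ln N\to0$, the term $V\psi_n$ contributes at most a constant. Let $u_E(g)$ be the eigenvalues of $U$. The left side of (22) is $\|u_E\|_{\mathbb A}$, so averaging over the $v_g$ yields

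$$
\int_I\mathbb E\ln\|u_E\|_{\mathbb A}\,dE\le C(\mathcal S+1). \tag{23}
$$

**The Wiener norm.** We have $u_E(g)=1-2i/(v_g-E+i)$, with $v_g=0$ outside $\Lambda$. Put $\mathcal N=\|u_E\|_{\mathbb A}\ge1$. The function $\mathbb Eu_E$ equals $1+o(1)$ on $\Lambda$, and a unimodular constant bounded away from $1$ elsewhere. Hence $\mathbb E\mathcal N\ge\|\mathbb Eu_E\|_{\mathbb A}\ge c\|1_\Lambda\|_{\mathbb A}-1$.

Each Fourier coefficient of $u_E-\mathbb Eu_E$ is $1/N$ times a sum of bounded independent centred variables of total variance $\asymp\ell$. If $\ell\ge1$, this sum has fourth moment $O(\ell^2)$, so its mean modulus is at least $c\sqrt\ell$. Since $\mathbb E\|u_E-\mathbb Eu_E\|_{\mathbb A}\le2\mathbb E\mathcal N$ and $\mathcal N\ge1$, in all cases

$$
\mathbb E\mathcal N\ge c\big(\|1_\Lambda\|_{\mathbb A}+\sqrt\ell\big).
$$

The bound $\|u\|_{\mathbb A}\le\|u\|_2$ gives $\mathbb E\mathcal N^2\le2(\mathbb E\mathcal N)^2+C\ell\le C'(\mathbb E\mathcal N)^2$. By the Paley–Zygmund inequality, $\mathcal N\ge\mathbb E\mathcal N/2$ with probability at least $c$. As $\ln\mathcal N\ge0$, (23) implies (2).

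The statement about cosets follows from the idempotent theorem. For prime $N$, the only cosets are points and the whole group. A bounded signed sum of their indicators cannot equal $1_\Lambda$ when both $R$ and $N-R$ diverge. ∎

## 7 Conclusions

The rank and the eigenvalues of an energy-stratified hopping do not determine the localization properties, even when its eigenvectors are plane waves. When the wave numbers form a subgroup, shielding survives up to the point $\beta_c$ where the lifted levels begin to enter the disorder band. Beyond that point typical states have the piecewise linear multifractal spectrum (1). For rapidly decaying disorder no other set of wave numbers gives a smaller $D_{1/2}$, and for Cauchy disorder bounded entropy requires coset structure.

## 8 Outlook and discussion

Theorem 2 establishes extremality only at $q=1/2$, and we do not know whether subgroups minimize the other dimensions. The proof of Theorem 3 uses the Cauchy law in an essential way, and we do not claim that its necessary condition is sufficient.

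An interval of wave numbers is a natural next case. Its Wiener norm grows like $\ln R$, so for Cauchy disorder (2) gives $\mathcal S\ge c\ln\ln N-C$. The $1/|j|$ tail of the corresponding projector suggests critical states instead, with entropy of order $\ln N$ even for $\beta<\beta_c$. We leave this open.

## Appendix A: Proof of Lemma 4

For a real variable $X$ with a density, put $c_k=\mathbb E\big(\frac{X-i}{X+i}\big)^k$ and $\varphi(t)=\mathbb Ee^{itX}$. The Laplace transform of the Laguerre polynomials $\mathrm L_k$ gives

$$
2\int_0^\infty\varphi(t)\,e^{-t}\mathrm L_k(2t)\,dt=c_k-c_{k+1},\qquad k\ge0 .
$$

Laguerre expansion is a topological isomorphism between the Schwartz space of $[0,\infty)$ and the space of rapidly decreasing sequences [21]. Also $c_k\to0$ by the Riemann–Lebesgue lemma. Hence the density is smooth on the circle exactly when $\varphi$ is Schwartz on $[0,\infty)$, and the two notions of convergence agree.

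Both kinds of $\rho$ are smooth on the circle, and real Möbius maps preserve this property. So the characteristic function $\varphi$ of $1/(\varepsilon-E)$ is Schwartz on $[0,\infty)$, and it depends continuously on $E$. Write $\varphi'(0)=i\mu$. The density has tails $\rho(E)/X^2$, so $\operatorname{Im}\mu=\pi\rho(E)>0$.

This fact, the rapid decay of $\varphi$, and $|\varphi(t)|<1$ for $t>0$ together imply $|\varphi(t)|\le(1+t)^{-c}$, uniformly in $E\in I$.

For $L'\in\{L,L-1,L-2\}$, the functions $\varphi(t/L)^{L'}$ converge to $e^{i\mu t}$ locally uniformly, with all derivatives. For large $L$, their $k$-th derivatives are bounded by $C_k(1+t/L)^{-cL/2}$, which is at most $C_{k,a}(1+t)^{-a}$ for any fixed $a$. The convergence therefore holds in the Schwartz space, uniformly in $E$. The limit is the characteristic function of the Cauchy law with pole $\mu$. ∎

## Appendix B: Proof of Lemma 6

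Normalize $\|f\|_1=1$ and put $F(g)=\sqrt N\langle g|f\rangle$, so that $|F|\le1$. The vector $f$ is a convex combination of $0$ and the vectors $\pm2e_j$, $\pm2ie_j$.

Fix a dyadic $t\in[1/N,1]$. By Hoeffding's inequality, some average of $\lceil Ct^{-2}\ln N\rceil$ of these vectors has a transform $F'$ with $\|F-F'\|_\infty\le t/4$. The set $A=\{g\in\Lambda:|F'(g)|\ge3t/4\}$ then satisfies, within $\Lambda$,

$$
\{|F|\ge t\}\subset A\subset\{|F|\ge t/2\}.
$$

It belongs to a fixed family of at most $\exp(Ct^{-2}\ln^2N)$ sets. By Bernstein's inequality and a union bound, w.h.p. all these sets, for all $t$, obey

$$
\big|\,|A\cap B|-\nu|A|\,\big|\le\tfrac12\nu|A|+Ct^{-2}\ln^2N .
$$

Multiply by $t^2$ and sum over the $O(\ln N)$ values of $t$. Both $\sum_tt^21_{|F|\ge t}$ and $\sum_tt^21_{|F|\ge t/2}$ are comparable to $|F|^2$, up to an additive $O(N^{-2})$. Dividing by $N$ gives both inequalities. ∎
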